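# Even the Exact Universal Denoiser Needs Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for sequences update every position at once, so one hopes to sample in far fewer steps than there are positions. Chandra et al. (2025) showed that the optimal denoisers of discrete, Gaussian and simplicial diffusion are all restrictions of one function, and that a single network can be trained to approximate it. A sampler with access to this universal denoiser can change its domain, hyperparameters and per-position noise levels at every step. Existing lower bounds do not apply to such a sampler. Indeed, we show that one call solves the standard hard instances for masking.

We prove that sampling nevertheless remains sequential. On binary sequences of length $D$, any sampler making $Q\ge D$ calls needs $\Omega(D^{1/3}/\log^{7/3}Q)$ rounds in the worst case. This holds even if the denoiser is exact at every real input, and even if the sampler only has to get 98% of the positions of a typical sequence right. The bound extends to all evidence computed by weighted automata of width $Q$, which includes insertions and deletions. As a consequence, no black-box reduction from sampling to exact weighted counting has polynomial work and polylogarithmic depth.

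## 1 Introduction

The latency of a generative model is set by the number of network evaluations that must happen one after another. An autoregressive model needs $D$ of them. A diffusion model may need fewer, and the number depends on the forward process (Chen and Wang, 2026).

The sufficient-statistic parameterization (SSP) of Chandra et al. (2025) postpones the choice of forward process until test time. A practitioner with a perfectly trained SSP network could try to save rounds in three ways:

1. **Switching:** use whichever domain is fastest at each stage of generation.
2. **Tailoring:** give each position its own process and noise level, chosen adaptively.
3. **Extrapolating:** evaluate inputs that a forward process would essentially never produce, and combine the outputs algebraically.

Could these together bring the number of rounds down to $\mathrm{polylog}(D)$ for all data? Known polynomial lower bounds do not say, since they either restrict the sampler to masking or let an adversary corrupt the denoiser. We show that the answer is no. Our contributions are:

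- We identify the universal denoiser with a **weighted counting oracle**, and observe that it can reduce polynomially many rounds of masking to one call (Prop. 4.1).
- We prove that it still needs $\tilde\Omega(D^{1/3})$ rounds in the worst case (Thm. 5.1). The sampler may use **exact real arithmetic** and unlimited computation.
- We obtain the same bound for **weighted automata**, which covers forward processes outside the Wright-Fisher family.

The best general upper bound we know of is $\tilde O(D^{1/2})$ (Anari et al., 2025). We therefore settle that the number of rounds is polynomial, but we do not determine the exponent.

## 2 Related work

We review bounds on parallel sampling here. App. A credits the tools used in our proof.

**Sampling from counting.** Anari et al. (2024) studied exact conditional marginals, which is what a perfect masking model provides. They proved a lower bound of $\tilde\Omega(D^{1/3})$ rounds using uniform distributions on affine subspaces. Anari et al. (2023) used the stronger weighted counting oracle to simulate Gaussian diffusion in polylogarithmic depth, under a stability condition on the distribution. To our knowledge it was open whether any condition is needed.

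**Lower bounds with approximate scores.** Xun and Price (2026) proved that Gaussian diffusion needs $\tilde\Omega(\sqrt D)$ queries to a polynomially accurate score. Kou and Wang (2026) proved lower bounds on parallel rounds. Chen and Wang (2026) separated masking from uniform and Gaussian diffusion. These arguments design an approximate oracle that withholds information. Our oracle makes no errors, so all the hiding must be done by the data distribution.

## 3 Background and motivation

We first describe the oracle, and then explain why it is hard to prove lower bounds against it.

### 3.1 The universal denoiser

**Evidence.** Let $p$ be a distribution on $\{0,1\}^D$. A lower bound for two letters applies to every larger alphabet. When positions are noised independently, the noisy state $x_t$ matters only through the vectors $\phi^d_b\propto p(x_t^d\mid x_0^d=b)$. The universal denoiser is

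$$F^d(\phi)_b\ \propto\ \sum_{x:\,x^d=b}p(x)\prod_{d'\ne d}\phi^{d'}_{x^{d'}} .$$

The posterior of $x_0^d$ is proportional to $F^d(\phi)_b\,\phi^d_b$ (Chandra et al., 2025). One call is therefore determined by $2D$ *weighted counts* $\langle f,p\rangle=\sum_x f(x)p(x)$, each with $f$ a product over positions.

**Automata.** We allow more general queries. An *automaton of width $w$* is a function

$$f(x)=a^{T}M_1(x^1)\cdots M_D(x^D)\,b,$$

where $a,b\in\mathbb R^w$ and the $M_d(0),M_d(1)$ are real $w\times w$ matrices. Entries may be negative. Products over positions have width one.

**Samplers.** A *$(T,Q)$-sampler* is a randomized algorithm that runs for $T$ rounds. In each round it submits a batch of automata of width at most $Q$, chosen using earlier answers, and receives the exact values $\langle f,p\rangle$. It makes at most $Q$ queries in total and then outputs a sequence. Its computation is unrestricted.

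### 3.2 Challenges in proving a lower bound

**Nothing is too small to see.** An exact answer reveals exponentially weak correlations. A sampler can also subtract answers to cancel a large uninformative term and expose a tiny informative one. A proof must therefore control the whole linear span of the queries.

**Linearity is not an obstruction.** If $f$ could be any function, one round of $\mathrm{poly}(D)$ queries would suffice, by $\ell_1$ sampling from linear sketches (Jowhari et al., 2011). A proof must use the structure of the evidence.

## 4 What unification buys

### 4.1 Sampling with one call

The following is a direct use of the isolation lemma (Mulmuley et al., 1987).

**Proposition 4.1.** *Let $p$ be uniform on a nonempty set $\mathcal S\subset\{0,1\}^D$, and let $\delta>0$. One call to $F$ finds an element of $\mathcal S$ with probability at least $1-\delta$. If $\mathcal S$ is an affine subspace of $\mathbb F_2^D$, the output is within total variation $\delta$ of $p$.*

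*Proof.* Draw $y$ uniformly from $\{0,1\}^D$, and draw each $k_d$ uniformly from $\{1,\dots,\lceil D/\delta\rceil\}$. By the isolation lemma, with probability at least $1-\delta$ a unique $x^*\in\mathcal S$ minimizes $\sum_d k_d\mathbf 1[x^d\ne y^d]$.

Use the evidence $\phi^d_b\propto 2^{-(D+1)k_d\mathbf 1[b\ne y^d]}$. Then $x^*$ has posterior probability at least $2/3$, so rounding the posterior marginals returns it. If $\mathcal S$ is affine, translating $y$ by a difference of two elements of $\mathcal S$ translates $x^*$ by the same vector. Hence $x^*$ is uniform, conditional on uniqueness. $\square$

### 4.2 Application: a separation from masking

Affine subspaces require $\tilde\Omega(D^{1/3})$ rounds with a perfect masking model (Anari et al., 2024), and one call with a perfect unified model. So unification can remove a sequential bottleneck entirely. A hard distribution for $F$ must also defeat isolation: the points that isolation finds should carry almost none of the probability.

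## 5 A lower bound for all domains at once

### 5.1 Lower bound result

**Theorem 5.1.** (Formal statement and proof in App. B) *There is a constant $c>0$ with the following property. Suppose $Q\ge D\ge2$ and*

$$1\le T\le c\,\frac{D^{1/3}}{\log^{7/3}Q}.$$

*For every $(T,Q)$-sampler there are a distribution $p$ on $\{0,1\}^D$ and a set $\mathcal S$ such that:*

- *$p(\mathcal S)\ge 0.99$;*
- *with probability at least $0.99$, the output differs from every element of $\mathcal S$ in more than $D/50$ positions.*

*In particular, the output has total variation distance at least $0.98$ from $p$.*

*Proof idea:* Split the sequence into $N\approx D^{1/3}$ blocks. Give each block an exponentially large random vocabulary, and join vocabulary items by a random graph. A typical sequence spells a clique with one item per block.

The weights of the items are spread evenly over about $N^2$ dyadic scales. Relative to any query, few items are heavy, and the light ones are so numerous that the graph averages out. The items in between occupy only about $N$ scales, which is a $1/N$ fraction of the weight. As a result, terms that involve $k$ undiscovered non-light items decay exponentially in $k$.

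Exact arithmetic could still recover these terms. We therefore add *decoys*, which have negligible total probability and carry independent Gaussian weight perturbations. A decoy covers a random set of blocks but is a single vertex of the graph. We show that the decoy fluctuations exceed the terms with $k\gg\log Q$, simultaneously for every linear combination of queries.

The answers can then be simulated while exposing only a few batches of items per round. Each batch is chosen without looking at the edges inside it, so it contains only small cliques. The largest exposed clique grows by $O(\log^2Q)$ per round, and success requires it to reach $N/2$. $\square$

### 5.2 Application: limits on unified diffusion

**Switching domains.** A denoiser call costs $2D$ queries. So Thm. 5.1 applies to any combination of discrete, masking, Gaussian, simplicial and finite-population Wright-Fisher diffusion, with any hyperparameters. It also allows exact likelihoods and their partial derivatives in $\phi$, since these are weighted counts too.

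**Insertions and deletions.** Suppose $x_t$ is produced from $x_0$ by a pair hidden Markov model with a fixed number of states. The forward algorithm writes $x_0\mapsto p(x_t\mid x_0)$ as an automaton whose width is linear in the length of $x_t$. Adding these processes to the unification therefore leaves the bound intact.

**Exact Gaussian scores.** The score of $p*\mathcal N(0,s^2I)$, at any point and any $s>0$, is given by one denoiser call. Round the output of a continuous sampler to $\{0,1\}^D$ and apply Thm. 5.1. With too few rounds, its Wasserstein-2 error is $\Omega(\sqrt D)$, a constant fraction of the diameter of the data.

### 5.3 Application: counting versus sampling

With polynomially many queries, any general reduction from sampling to weighted counting has depth $\tilde\Omega(D^{1/3})$. Some hypothesis on the distribution is thus necessary in the reduction of Anari et al. (2023). Without one, polylogarithmic depth requires $Q\ge\exp(\tilde\Omega(D^{1/7}))$.

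## 6 Conclusion

A unified denoiser can be far more powerful than a masking denoiser, but even a perfect one leaves some distributions inherently sequential. The worst-case exponent lies between $1/3$ and $1/2$, and closing this gap remains open.

Our result concerns black-box access, and the hard distribution has no short description. It does not constrain distilled networks, which compute something other than a weighted count. Nor does it rule out fast samplers for structured data.

## A Extended related work

**Hiding from linear measurements.** Gaussian perturbations are standard in lower bounds for adaptive sensing (Price and Woodruff, 2013). Weights spread over dyadic scales imitate Cauchy variables, whose sums measure $\ell_1$ norms (Indyk, 2006). The envelopes in Part 1 below are sensitivities in the sense of Langberg and Schulman (2010).

**Limited information about a random object.** Part 3 adapts presampling (Unruh, 2007; Coretti et al., 2018). Lem. B.3 is the density-restoring partition of Göös et al. (2017). Feige et al. (2020) studied how limited adaptivity constrains clique finding with edge queries.

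## B Theoretical results

### B.1 The hard distribution

Let $N$ be large and let $\lambda$ be a positive integer. Set

$$Q=2^\lambda,\quad m=10^6N^2\lambda,\quad D=Nm,\quad \epsilon=Q^{-15},\quad L=100N\lambda,\quad K=3\lambda,$$

and assume $Q\ge D$. Note that $2^D=Q^{10^6N^3}$. All $o(1)$ terms are as $N\to\infty$, uniformly in $\lambda$.

A sequence consists of $N$ consecutive blocks, each in $\Sigma=\{0,1\}^m$. The norm $\|\cdot\|_1$ is always taken under the uniform probability measure, and $|\cdot|$ denotes the Euclidean norm of a vector. For $J\subset[N]$ put $\nu(J)=\binom N{|J|}^{-1}$.

**Items.** An item $v$ has a fixed weight $w_v$, a support $J_v\subset[N]$, and a uniformly random label $y_v\in\Sigma^{J_v}$. Items are independent, and there are two kinds.

- *Genuine items.* For each block $j$ and integer scale $r\in(m/4,m/2]$, there are $2^r$ items with support $\{j\}$ and weight $\frac4m2^{-r}$. Their total weight in each block is $1$.
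- *Decoys.* For each scale $r\in\{1,\dots,4D\}$, there are $2^r$ items of weight $2^{-r}/(4D^2)$. Each has a random nonempty support, equal to $J$ with probability $\nu(J)/N$. Their total weight is $1/D$.

There are fewer than $2^{5D}$ items. Each pair is adjacent independently with probability $\epsilon$. Put $\chi_{uv}=\epsilon^{-1}\mathbf 1[u\sim v]$, which has mean one. The supports, labels and edges together form the *instance*.

**The distribution.** For a set $A$ of items, let $\chi(A)=\prod_{\{u,v\}\subset A}\chi_{uv}$. Define

$$W(A)=\chi(A)\prod_{v\in A}w_v$$

if the supports in $A$ are disjoint, and $W(A)=0$ otherwise. A *cover* $C$ is a set of items whose supports partition $[N]$. Its labels spell a sequence $x_C$. Give each decoy $z$ an independent standard Gaussian $G_z$, and set

$$P(x)=\sum_{C:\,x_C=x}W(C)\Big(1+\frac1D\sum_{\text{decoys }z\in C}G_z\Big).$$

Let $\mathcal S$ be the set of sequences spelled by decoy-free covers with $W(C)>0$.

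**Theorem B.1.** (Formal statement of Thm. 5.1) *Let $1\le T\le N/(1000\lambda^2)$.*

1. *With probability $1-o(1)$, $P$ is nonnegative, and both its total mass and $P(\mathcal S)$ are $1+o(1)$.*
2. *Any $(T,Q)$-sampler that receives the answers $\langle f,P\rangle$ outputs a sequence within Hamming distance $D/40$ of $\mathcal S$ with probability $o(1)$.*

*Probabilities are over the instance, the Gaussians and the sampler.*

To deduce Thm. 5.1, take $p=P/\langle1,P\rangle$. Normalizing costs one extra query. Round the new budget up to a power of two, take the largest $N$ that fits the given length, and pad sequences with zeros. For small $c$, $N$ is large, the padding is at most a fifth of the length, and $T\le N/(1000\lambda^2)$. Markov's inequality then gives a single $P$ that satisfies statement 1 and on which the sampler succeeds with probability at most $0.01$.

### B.2 Proof of the lower bound

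We repeatedly use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is at most its norm in absolute value.

Take orthonormal vectors $e_0$ and $e_z$, one for each decoy $z$. For a set $A$ with disjoint supports, let $e_A=e_0+D^{-1}\sum_{\text{decoys }z\in A}e_z$, so $|e_A|\le2$. Define

$$Z(f)=\sum_{\text{covers }C}W(C)f(x_C)\,e_C .$$

Then $\langle f,P\rangle$ is the inner product of $Z(f)$ with $(1,G)$. Given the instance, it is Gaussian. Its mean is the coordinate $Z_0(f)$, and its standard deviation $\sigma(f)$ is the norm of the decoy coordinates of $Z(f)$.

Parts 1–3 establish properties of the instance. Parts 4–6 use them to simulate the answers.

#### Part 1: Light items average out

Lem. B.2 gives a dictionary $\mathcal D$ of at most $2^{Q^6}$ functions, each a sum of $Q$ automata. A *list* is a nonempty sequence of at most $Q^2$ members of $\mathcal D$. There are at most $2^{Q^9}$ lists. The definitions below depend on a list, whose span we call $\mathcal F$.

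Let $U_j$ be the span of the functions on $\Sigma$ obtained from members of $\mathcal F$ by fixing all blocks except $j$. For one automaton, these functions lie in the span of the $Q^2$ entries of the matrix product over block $j$. Hence $\dim U_j\le Q^5$. Fix an Auerbach basis $(u_{ji})_i$ of $U_j$ for $\|\cdot\|_1$, and define the envelope

$$g_j=\sum_i|u_{ji}|,\qquad \|g_j\|_1\le Q^5 .$$

A genuine item $v$ in block $j$ is *light* if $w_vg_j(y_v)\le2^{-L}$, *heavy* if $w_vg_j(y_v)>1$, and *middle* otherwise. Decoys are never light. Let $\rho_j$ be the deterministic measure $\mathbb E\sum_v w_v\delta_{y_v}$, summed over light items in block $j$. It is dominated by the uniform measure.

A *core* is a set of non-light items with disjoint supports. Let $H_A$ be the set of blocks that a core $A$ leaves uncovered. For $H\subset H_A$, define a function $f[A,H]$ on $\Sigma^H$ by substituting the labels of $A$ into $f$ and integrating each block $j\in H_A\setminus H$ against $\rho_j$. Set

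$$\tilde Z(f)=\sum_{\text{cores }A}W(A)f[A,\emptyset]\,e_A,$$

$$\|f\|_A=W(A)\sum_{\emptyset\ne H\subset H_A}\nu(H)\,\|f[A,H]\|_1,\qquad \mu_X(f)=\sum_{\text{cores }A\subset X}\|f\|_A .$$

Write $\mu$ for $\mu_X$ when $X$ contains all items. The term $A=\emptyset$, $H=[N]$ shows that $\mu_X(f)\ge\|f\|_1$. Also $\sum_AW(A)\le e\,2^N\epsilon^{-N^2}$ and $\|f\|_\infty\le2^D\|f\|_1$. Therefore

$$\|f\|_1\le\mu_X(f)\le\mu(f),\qquad |Z(f)|,\ |\tilde Z(f)|,\ \mu(f)\le2^{2D}\|f\|_1. \tag{1}$$

**Few items are heavy.** For a fixed list, the expected number of heavy items is at most $NQ^5$. Call a genuine item *near* a sequence $x$ if its label is within Hamming distance $m/20$ of the corresponding block of $x$. For fixed $x$, the expected number of near items is at most $N2^{m/2+1}2^{-0.7m}\le1$.

Both counts are sums of independent indicators, so each exceeds $Q^{10}$ with probability at most $2^{-Q^{10}}$. Thus, with probability $1-o(1)$,

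$$\text{each list has at most }Q^{10}\text{ heavy items, and each }x\text{ has at most }Q^{10}\text{ near items.} \tag{2}$$

**Averaging one block.** Fix a list, a block $j$, and a function $u$ equal to some $u_{ji}$ or $|u_{ji}|$. Fix a set $A$ of at most $N$ items that contains no genuine item of block $j$. Consider the bound

$$\Big|\sum_{v\text{ light in block }j}w_vu(y_v)\prod_{a\in A}\chi_{av}-\int u\,d\rho_j\Big|\le Q^{-25N}. \tag{3}$$

The contributions of different $v$ are independent and bounded by $2^{-L}\epsilon^{-N}=Q^{-85N}$. Their expected absolute values sum to at most $1$, so their variances sum to at most $Q^{-85N}$. By Bernstein's inequality, (3) fails with probability at most $2\exp(-Q^{35N}/4)$. There are at most $2^{Q^{10}}$ choices in all. So with probability $1-o(1)$, (3) holds for every choice.

**Averaging all blocks.** Assume (3), and fix $f\in\mathcal F$ and a core $A$ with $H_A\ne\emptyset$. The function $f[A,H_A]$ lies in $\bigotimes_{j\in H_A}U_j$. In the product of the Auerbach bases it has at most $Q^{5N}$ coefficients. Applying the Auerbach property one block at a time bounds each of them by $\|f[A,H_A]\|_1$.

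For one product basis function, sum over the light items completing $A$, one block at a time from last to first. By (3), replacing a block's sum by its integral costs at most $Q^{-25N}$ times the absolute sum over the earlier blocks. That absolute sum is at most $2^N$, again by (3). Hence

$$\Big|\sum_{C\text{ with non-light part }A}W(C)f(x_C)-W(A)f[A,\emptyset]\Big|\le N2^NQ^{-20N}\,W(A)\|f[A,H_A]\|_1. \tag{4}$$

The left side is zero when $H_A=\emptyset$. Since $\nu(H_A)\ge2^{-N}$ and $e_C=e_A$, summing over cores gives

$$|Z(f)-\tilde Z(f)|\le Q^{-N}\mu(f)\quad\text{for every list and every }f\in\mathcal F. \tag{5}$$

**Proof of statement 1.** For the list consisting of the constant function $1$, every genuine item is light and each $\rho_j$ is uniform. By (4) with $A=\emptyset$, decoy-free covers have total weight $1+o(1)$.

Covers containing a decoy have expected total weight at most $e^{1/D}-1$. With probability $1-o(1)$, every $|G_z|$ is at most $3\sqrt D$. In that case every bracket in the definition of $P$ is $1+O(N/\sqrt D)=1+o(1)$. This proves statement 1.

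#### Part 2: Each additional item is a small perturbation

Put $\|f\|_A^+=\|f\|_A+W(A)|f[A,\emptyset]|$, which adds the term $H=\emptyset$. Take both quantities to be zero if the supports in $A$ overlap.

Fix a list, a set $X$ of items, and the supports, labels and edges within $X$. Draw the rest of the instance from its prior. We claim that for every core $A\subset X$ and every $k\ge1$,

$$\mathbb E\sum_{|S|=k}\|f\|^+_{A\cup S}\le\beta^k\|f\|_A,\qquad\beta=2^{-11}, \tag{6}$$

where $S$ ranges over sets of middle items and decoys outside $X$.

A given label is middle at no more than $L$ scales. So the expected weight of middle items and decoys with support $I$ and a given label is at most $\alpha(I)|\Sigma|^{-|I|}$, where

$$\alpha(I)=\frac{4L}m\mathbf 1[|I|=1]+\frac{\nu(I)}{DN}\quad(I\ne\emptyset),\qquad\alpha(\emptyset)=0 .$$

Note that $\sum_I\alpha(I)=4\cdot10^{-4}+1/D\le\beta$.

Define $(\alpha*\nu)(H)=\sum_{I\subset H}\alpha(I)\nu(H\setminus I)$. Distinct items are independent, and each new factor $\chi_{uv}$ has mean one. So the left side of (6) is at most

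$$W(A)\sum_{\emptyset\ne H\subset H_A}(\alpha^{*k}*\nu)(H)\,\|f[A,H]\|_1 .$$

Both $\alpha$ and $\nu$ depend only on cardinality, and we write $\alpha_i,\nu_i$ for their values on sets of size $i$. For $i\le h\le N$,

$$\binom hi\nu_{h-i}=\binom{N-h+i}{i}\nu_h\le\binom Ni\nu_h .$$

Multiplying by $\alpha_i$ and summing over $i$ gives $\alpha*\nu\le\beta\nu$. Iterating this proves (6).

#### Part 3: Decoy noise cannot be cancelled

We show that, with probability $1-o(1)$,

$$\sigma(f)\ge Q^{-20}\mu(f)\quad\text{for every list and every }f\in\mathcal F. \tag{7}$$

**Reduction to one function.** Let $\tilde\sigma(f)$ be the norm of the decoy coordinates of $\tilde Z(f)$. For each list, fix a $2^{-3D}$-net of the $\|\cdot\|_1$-unit sphere of $\mathcal F$, of size at most $2^{Q^4}$. The maps $\tilde\sigma$ and $\mu$ are seminorms. By (1) and (5), it suffices to prove $\tilde\sigma\ge Q^{-19}\mu$ on these nets.

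Fix a list, a net point $f$, and a set $X_0$ of at most $Q^{10}$ items. There are at most $2^{Q^{12}}$ such triples. Let $\Omega$ be the event that the heavy items are exactly $X_0$ and that $\tilde\sigma(f)<Q^{-19}\mu(f)$. By (2), it is enough to show $\Pr(\Omega)\le2^{-Q^{13}}$. Suppose otherwise.

**Fixing a few items.** Choose $X\supset X_0$ and a value $\omega$ of the instance restricted to $X$ so as to maximize $2^{-|X|}\Pr(\Omega\mid\omega)$. Comparing with $X=X_0$ gives

$$\Pr(\Omega\mid\omega)\ge2^{|X\setminus X_0|-Q^{13}},\qquad\text{and so}\qquad|X|\le Q^{14}.$$

Write $\Pr_0=\Pr(\cdot\mid\omega)$ and $\Pr_1=\Pr(\cdot\mid\omega,\Omega)$. Let $S$ be disjoint from $X$. By maximality and Bayes' rule, the instance restricted to $X\cup S$ has density at most $2^{|S|}$ under $\Pr_1$ relative to $\Pr_0$.

The number $\mu_X(f)$ is determined by $\omega$, and we rescale $f$ so that $\mu_X(f)=N$. On $\Omega$, all heavy items lie in $X$. By (6),

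$$\mathbb E_1[\mu(f)-N]\le N\sum_{k\ge1}(2\beta)^k .$$

Therefore $\Pr_1(\mu(f)\le2N)\ge0.9$.

**One decoy separates the cores in $X$.** For a decoy $z\notin X$, write

$$D\tilde Z_z(f)=w_zh_z+R_z,$$

where $w_zh_z$ collects the cores contained in $X\cup\{z\}$. Explicitly,

$$h_z=\sum_{A\subset X}t_A\prod_{u\in A}\chi_{uz}.$$

Here $t_A=W(A)f[A,J_z](y_z)$ if $A$ is a core with $J_z\subset H_A$, and $t_A=0$ otherwise. Under $\Pr_0$ the $h_z$ are i.i.d., and $\mathbb E_0\sum_A|t_A|=\mu_X(f)/N=1$. Every value of $(J_z,y_z)$ has probability at least $2^{-2D}$, so $|h_z|\le\epsilon^{-N}2^{2D}\le2^{3D}$.

Fix $(J_z,y_z)$, and let $h(Y)$ be the value of $h_z$ when the neighbours of $z$ in $X$ are exactly $Y$. Then $h(Y)=\sum_{A\subset Y}\epsilon^{-|A|}t_A$. Möbius inversion gives $|t_A|\le\epsilon^{|A|}\sum_{Y\subset A}|h(Y)|$. Hence

$$\sum_A|t_A|\le\sum_Y|h(Y)|\,\epsilon^{|Y|}(1+\epsilon)^{|X|-|Y|}\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{|X|}\mathbb E_0\big[|h_z|\bigm|J_z,y_z\big].$$

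Since $\epsilon|X|\le1/Q$, we conclude that $\mathbb E_0|h_z|\ge1/2$.

**Many decoys have the right scale.** Let $\mathcal B$ be the set of decoys $z\notin X$ such that, with $r$ the scale of $z$,

$$|h_z|\ge1/4\qquad\text{and}\qquad\epsilon2^r\le|h_z|<\epsilon2^{r+1}.$$

Each value in $[1/4,2^{3D}]$ matches exactly one scale $r\le4D$. That scale has at least $2^{r-1}$ decoys outside $X$. Therefore

$$\mathbb E_0|\mathcal B|\ge\frac1{4\epsilon}\,\mathbb E_0\big[|h_z|\,\mathbf 1[|h_z|\ge1/4]\big]\ge\frac1{16\epsilon}.$$

By Chernoff's bound, $\Pr_0(|\mathcal B|<1/(32\epsilon))\le\exp(-Q^{15}/128)$. Dividing by $\Pr_0(\Omega)\ge2^{-Q^{13}}$ shows that $\Pr_1(|\mathcal B|\ge1/(32\epsilon))\ge0.9$. Every $z\in\mathcal B$ satisfies $w_z|h_z|\ge\epsilon/(4D^2)$.

**The remainders cannot cancel them all.** Bound $\sum_{z\in\mathcal B}|R_z|$ term by term, and consider the terms with $k\ge1$ items outside $X\cup\{z\}$. On $\Omega$, these are middle items or decoys.

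Each decoy scale has total weight $1/(4D^2)$, and different scales select disjoint ranges of $|h_z|$. So the $\Pr_0$-expectation of these terms is at most $1/(4D^2)$ times the corresponding expectation for one fresh decoy of weight one, with no restriction on $h_z$. Averaging over that decoy and applying (6) bounds it by

$$\frac1{4D^2}\cdot\frac1N\sum_{\text{cores }A\subset X}\mathbb E_0\sum_{|S|=k}\|f\|_{A\cup S}\le\frac{\beta^k}{4D^2}.$$

Each term depends on $k+1$ items outside $X$. The density bound then gives

$$\mathbb E_1\sum_{z\in\mathcal B}|R_z|\le\frac1{4D^2}\sum_{k\ge1}2^{k+1}\beta^k\le\frac1{2000D^2}.$$

So this sum is less than $1/(256D^2)$ with $\Pr_1$-probability at least $0.8$.

The three events above have a common point in $\Omega$. At that point some $z\in\mathcal B$ has $|R_z|<\epsilon/(8D^2)$. Therefore

$$\tilde\sigma(f)\ge\frac{\epsilon}{8D^3}\ge\frac{\epsilon}{16ND^3}\,\mu(f)\ge Q^{-19}\mu(f).$$

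This contradicts the definition of $\Omega$ and proves (7).

#### Part 4: Simulating the answers

We now run the sampler against a *referee* who does not use $G$. Items start *closed* and may later be *opened*. The supports, labels and mutual edges of open items are public. The *record* of a closed item consists of its support, its label and its edges to open items.

The referee sees all records, but never sees an edge between two closed items. The *history* consists of the open data, the referee's announcements, the answers and the sampler's randomness. We maintain the following invariant.

> Given the history, the closed records follow their product prior conditioned on some event. The edges between closed items are independent of the records and of the history, and still follow their prior.

Announcing a function of the records and the history preserves the invariant. So does opening an announced set of items, which publishes their records and mutual edges and appends fresh independent edges to the other records.

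Call the closed records *dense* if, given the history, any $k$ of them have joint density at most $2^k$ relative to the prior. We may assume that the first query is nonzero.

**Algorithm 1: one round of the referee**

1. **Discretize.** Let $V$ be the span of all queries so far. Take an Auerbach basis $(b_i)$ of $V$ for $\|\cdot\|_1$. Append to the list functions $d_i\in\mathcal D$ with $\|b_i-d_i\|_1\le2^{-3D}$.
2. **Open heavy items.** Announce and open the closed items that are heavy for the new list.
3. **Restore density.** Apply Lem. B.3 to the closed records. Announce which part they lie in, and open the items fixed by that part. Let $X$ be the set of open items. Take an Auerbach basis $(f_i)$ of $\mathcal F$ for the public norm $\mu_X$.
4. **Open influential items.** Group cores by their closed part $S$, so that
$$\tilde Z(f_i)=\sum_Sc_i(S)\chi(S).$$
The vectors $c_i(S)$ depend only on the records and the history. For each pair of closed items put
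$$I(u,v)=\sum_i\ \sum_{S\ni u,v,\ |S|\le K}|c_i(S)| .$$
Announce and open every item that belongs to a pair with $I(u,v)\ge\epsilon^{2K^2}$.
5. **Approximate.** Define $\hat Z(f_i)$ by keeping the terms with $|S|\le K$ and replacing $\chi_{uv}$ by $1$ whenever $u$ and $v$ are both still closed. Extend $\hat Z$ linearly to $\mathcal F$. Announce the numbers $\hat Z_0(d_i)$ and the Gram matrix of the decoy parts of the $\hat Z(d_i)$, rounded to multiples of $2^{-D}$.
6. **Answer.** Use these numbers as the mean and covariance of the answers to the $b_i$. Draw the new answers from this Gaussian law, conditioned on the earlier answers.

After the sampler outputs $\hat x$, the referee announces and opens the closed items near $\hat x$.

The referee aborts if an announcement outside step 3 would exceed $\epsilon^{-3K^2}$ bits, or if the announced covariance is not positive definite. Step 6 uses only the history and fresh randomness, so it too preserves the invariant.

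#### Part 5: The simulation is accurate

Condition on the history after step 3. The closed records are dense, all heavy items are open, and the at most $Q^2$ functions $f_i$ are fixed. By (6), for every $k\ge1$,

$$\mathbb E\sum_i\sum_{|S|=k}|c_i(S)|\chi(S)=\mathbb E\sum_i\sum_{|S|=k}|c_i(S)|\le2Q^2(2\beta)^k .$$

We have $\sum_{k>K}(2\beta)^k\le2^{-10K}=Q^{-30}$. By Markov's inequality, except with probability $2Q^{-2}$,

$$\sum_i\sum_{|S|>K}|c_i(S)|\chi(S)\le2Q^{-26},\qquad\sum_i\sum_{S\ne\emptyset}|c_i(S)|\le Q^4. \tag{8}$$

Now fix records that satisfy the second inequality. Then $\sum_{\{u,v\}}I(u,v)\le K^2Q^4$, so step 4 opens at most $2K^2Q^4\epsilon^{-2K^2}$ items.

Let $Y_i=\sum_{|S|\le K}c_i(S)\chi(S)$. Then $\hat Z(f_i)$ is the average of $Y_i$ over the edges between items that remain closed. Changing one such edge $uv$ moves the vector $(Y_i)_i$ by at most $\epsilon^{-K^2/2}I(u,v)$, and $I(u,v)<\epsilon^{2K^2}$. The Efron–Stein inequality gives

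$$\mathbb E\sum_i|Y_i-\hat Z(f_i)|^2\le\epsilon^{-K^2}\cdot\epsilon^{2K^2}\cdot K^2Q^4\le Q^{-100}.$$

Thus $\sum_i|Y_i-\hat Z(f_i)|\le Q^{-26}$, except with probability $Q^{-2}$.

The instance has its prior law in the simulation, so (2), (5) and (7) hold with probability $1-o(1)$. Since $T\le Q$, the bounds just proved also hold in every round with probability $1-o(1)$. Assume all these events.

The coordinates of any $f\in\mathcal F$ in the basis $(f_i)$ are at most $\mu_X(f)\le\mu(f)$. Hence

$$|Z(f)-\hat Z(f)|\le(3Q^{-26}+Q^{-N})\,\mu(f)\le Q^{-5}\sigma(f). \tag{9}$$

It remains to pass from $\mathcal F$ to $V$. Let $f=\sum_ia_ib_i$ have $\|f\|_1=1$, so that $|a_i|\le1$, and put $f'=\sum_ia_id_i$. By (1) and (7),

$$|Z(f)-Z(f')|\le Q2^{-D},\qquad\sigma(f')\ge Q^{-20}/2 .$$

Rounding changes the mean by at most $Q2^{-D}$ and the variance by at most $Q^22^{-D}$. Combining these bounds with (9) for $f'$, the announced mean $\hat m$ and variance $\hat\sigma^2$ satisfy

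$$\sigma(f)>0,\qquad|\hat m(f)-Z_0(f)|\le Q^{-2}\sigma(f),\qquad|\hat\sigma^2(f)-\sigma^2(f)|\le Q^{-2}\sigma^2(f) \tag{10}$$

for every nonzero $f\in V$.

On these events the referee does not abort. The covariance is positive definite by (10). Naming an item takes $5D$ bits, and the announced sets are bounded by (2) and (8). By (1) and (9), the announcement in step 5 takes at most $Q^4$ bits.

#### Part 6: The open items contain no large clique

Let $\Delta=\log_2(1/\pi)$, where $\pi$ is the prior probability of the event in the invariant. Initially $\Delta=0$, and $\Delta$ is never negative. It changes in three ways.

- An announcement with at most $2^b$ possible values increases $\Delta$ by at most $b$ in expectation.
- Opening an announced set does not increase $\Delta$ in expectation. The expected decrease is the relative entropy of the opened records with respect to their prior.
- By Lem. B.3, step 3 increases $\Delta$ in expectation by at most $2$ minus the expected number of items it opens.

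There are at most $3T+1$ announcements outside step 3. So the expected number of items opened in step 3, over all rounds, is at most $Q\epsilon^{-3K^2}$. The other openings are bounded by the announcement limit. With probability $1-o(1)$, every opened batch therefore has at most $\epsilon^{-4K^2}$ items.

By the invariant, the edges inside a batch follow their prior at the moment it is opened. Put $s=9K^2$. A batch of at most $\epsilon^{-4K^2}$ items contains an $s$-clique with probability at most

$$\epsilon^{-4K^2s}\,\epsilon^{s(s-1)/2}\le\epsilon .$$

There are at most $3T+1$ batches. So with probability $1-o(1)$, every clique of open items has size at most

$$9K^2(3T+1)\le324\lambda^2T<N/2 .$$

Suppose $\hat x$ is within distance $D/40$ of $x_C$, where $C$ is a decoy-free cover with $W(C)>0$. Then at least $N/2$ items of $C$ are near $\hat x$. These items form a clique, and they are all open unless the referee aborted. So the simulated sampler succeeds with probability $o(1)$.

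Finally, fix the instance and the sampler's randomness. By Lem. B.4, the true and simulated runs can be coupled to agree until the referee aborts or (10) fails, except with probability $O(Q^{-1/2})$. By Part 5, the simulation aborts or violates (10) with probability $o(1)$. Hence the true sampler also succeeds with probability $o(1)$. This proves statement 2. $\square$

### B.3 Lemmas

The first lemma reduces real-valued queries to a finite dictionary.

**Lemma B.2.** *Let $\mathcal T$ be the set of functions $f$ with $\|f\|_1=1$ that are sums of $Q$ automata of width at most $Q$. Then $\mathcal T$ has a $2^{-3D}$-net $\mathcal D\subset\mathcal T$ for $\|\cdot\|_1$, with $1\in\mathcal D$ and $|\mathcal D|\le2^{Q^6}$.*

*Proof.* Each value $f(x)$ is a polynomial of degree $d=D+2$ in $k\le3Q^4$ real parameters, and $|f(x)|\le2^D$ on $\mathcal T$. Consider the polynomials $f(x)-\theta$, where $x\in\{0,1\}^D$ and $\theta$ is a multiple of $2^{-3D}$ in $[-2^D,2^D]$. Their number $s$ satisfies $k\le s\le2^{5D+2}$.

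Any $s\ge k$ polynomials of degree at most $d$ in $k$ variables realize at most $(8eds/k)^k$ patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993). Here that number is less than $2^{Q^6}$. Two members of $\mathcal T$ with the same pattern differ by at most $2^{-3D}$ at every $x$. Keep one member of $\mathcal T$ for each pattern that occurs, and add the constant function. $\square$

The next lemma is due to Göös et al. (2017). We include a proof for non-uniform priors.

**Lemma B.3.** *Let $\xi=(\xi_v)$ have finitely many independent, finite-valued coordinates, and let $\Omega$ be an event of probability $2^{-\Delta}$. Then $\Omega$ can be partitioned into parts $\Omega_i$, each fixing the coordinates in a set $I_i$ to a value $a_i$, so that:*

- *given $\Omega_i$, the coordinates outside $I_i$ are dense;*
- *the numbers $\Delta_i=-\log_2\Pr(\Omega_i\mid\xi_{I_i}=a_i)$ satisfy $\mathbb E\big[\Delta_i+|I_i|\bigm|\Omega\big]\le\Delta+2$.*

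*Proof.* Let $\Omega'$ be the subset of $\Omega$ not yet assigned to a part. Choose a maximal set $I$ for which some value $a$ of positive probability satisfies

$$\Pr(\xi_I=a\mid\Omega')\ge2^{|I|}\Pr(\xi_I=a).$$

The empty set qualifies, so such an $I$ exists. Take $\Omega'\cap\{\xi_I=a\}$ as the next part, and repeat. A violation of density in this part would let us enlarge $I$, which proves the first claim.

Let $q_i=\Pr(\Omega'\mid\Omega)$ just before part $i$ is removed. The displayed inequality gives $\Delta_i+|I_i|\le\Delta+\log_2(1/q_i)$. Part $i$ has conditional probability $q_i-q_{i+1}$, and

$$\sum_i(q_i-q_{i+1})\log_2\frac1{q_i}\le\int_0^1\log_2\frac1q\,dq<2 .\qquad\square$$

The last lemma shows that adaptive queries cannot exploit small errors in a Gaussian law.

**Lemma B.4.** *Fix the instance and the sampler's randomness. The true and simulated runs can be coupled so that, except with probability $O(Q^{-1/2})$, they agree until the referee aborts or (10) fails.*

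*Proof.* Process the queries one at a time. Skip any query in the span of earlier ones, since linearity determines its answer in both runs. Suppose the runs agree so far and (10) holds in the current round.

Subtract the true means, and apply Gram–Schmidt to the queries in the inner product given by $\sigma^2$. Let $\xi$ be the vector of earlier standardized answers. In the true run, the next standardized answer is the projection of $G$ onto a unit vector. That vector is determined by the past and is orthogonal to all earlier ones. So the answer is conditionally $\mathcal N(0,1)$, and $\mathbb E|\xi|\le\sqrt Q$.

By (10), in these coordinates the referee's joint law is $\mathcal N(b,I+M)$ with $|b|\le Q^{-2}$ and $\|M\|_{\mathrm{op}}\le Q^{-2}$. Its conditional law for the next coordinate has mean $O(Q^{-2}(1+|\xi|))$ and variance $1+O(Q^{-2})$. The two conditional laws are thus within total variation $O(Q^{-2}(1+|\xi|))$.

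Couple them maximally. Taking expectations under the true run and summing over at most $Q$ queries bounds the probability of disagreement by $O(Q\cdot Q^{-2}\cdot Q^{1/2})=O(Q^{-1/2})$. $\square$
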